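\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Truthful Voting under Uncertainty:\\ Gibbard--Satterthwaite Theorems for Cautious Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbard--Satterthwaite theorem concerns a voter who knows all other ballots. Meir~\cite{Meir15} studied two behaviors for Plurality voters who only have an inexact poll: avoiding locally dominated votes, and minimizing worst-case regret. We ask whether any voting rule with $m\geq 3$ candidates elicits the truth from \emph{cautious} voters, who do both, and who allow for up to $k$ wrong ballots in the poll.

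We extend the Gibbard--Satterthwaite theorem to every $k$. If a rule is truthful, and each candidate is sometimes sure to win despite $k$ errors, then the rule is an oligarchy. We then show that manipulation does not become rare as the number $n$ of voters grows. Suppose that $m$ is fixed, preferences are uniformly random, utilities fall steeply with rank, and three candidates each have a constant chance to win by a margin of order $\sqrt n$. Then with constant probability, a constant fraction of the voters would each misreport at some uncertainty level. Neither theorem assumes anonymity, neutrality or monotonicity.

For $m\geq4$ and $n\geq5$ we also determine exactly which majority quotas are compatible with truthfulness, under each behavior and under both.
\end{abstract}

\section{Introduction}
A society that is tired of strategic voting under Plurality may decide to adopt another rule. It will be told that every reasonable rule can be manipulated~\cite{Gib73,Sat75}. It may answer that the manipulator in this theorem knows every other ballot and happens to be pivotal, whereas real voters only see a poll.

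Consider, for example, a runoff election with three candidates. According to the poll, 40 voters rank $a\succ b\succ c$, 33 rank $b\succ c\succ a$, and 27 rank $c\succ a\succ b$. One more voter, who ranks $b\succ c\succ a$, has yet to decide. If she trusts the poll, she has no reason to lie, since $a$ wins whatever she does. Now let her suspect that up to three ballots are misreported. Her favorite $b$ still cannot win, but her vote might carry $c$ into the second round, where $c$ defeats $a$. Ranking $c$ first can help her and cannot hurt her. Here uncertainty creates a manipulation. It can also remove one: a voter who knows nothing has no safe and useful lie under any Condorcet-consistent rule~\cite{CWX11}.

Meir, Lev and Rosenschein~\cite{MLR14} proposed a model for the range between these extremes. A voter regards as possible all states within some distance of the poll, and rejects votes that are \emph{locally dominated} on this set. Meir~\cite{Meir15} proved that the resulting Plurality dynamics converge for candidate-wise distances, even when voters have different uncertainty levels. He also introduced a second behavior, minimizing \emph{worst-case regret} over the same set, and suggested it as a way to reach voting rules beyond Plurality. These papers explain how people misreport under a given rule. They leave open whether a better rule could remove the incentive.

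\subsection{Research goals}
We have two questions. The first is whether uncertainty offers a way around the Gibbard--Satterthwaite theorem. The second is whether the incentive to lie can at least be made rare. With full information it is rare: under Plurality with $n$ random voters, truth-telling is a Nash equilibrium with probability $1-O(1/\sqrt n)$.

We consider all deterministic rules with ranked ballots. As a general rule has no candidate scores, we measure uncertainty by the number $k$ of ballots that may differ from the poll. We call a voter \emph{cautious} if she picks an undominated ballot of minimum worst-case regret.

\subsection{Our contribution}
We first extend the Gibbard--Satterthwaite theorem to every uncertainty level $k$ (Theorem~\ref{th:olig}). Suppose that $m\geq 3$, that a rule is truthful for cautious voters, and that each candidate sometimes wins by a margin that $k$ ballots cannot overturn. Then there is a fixed committee whose unanimous favorite is sure to win, and each of whose members can make her own favorite a possible winner. The case $k=0$ is the classical theorem.

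Our main result concerns diverse populations (Theorem~\ref{th:main}). Fix $m\geq3$, and let preferences be uniformly random. Take any rule under which three candidates each have a constant chance to win by a margin of order $\sqrt n$. This includes the scoring rules, the Condorcet-consistent rules and STV. With probability bounded away from zero, a constant fraction of the voters would each misreport at some uncertainty level. So if levels are drawn at random up to $\sqrt n$, truth-telling fails to be an equilibrium with probability that does not vanish as $n$ grows. This result assumes utilities that fall steeply with rank.

Finally, we separate the two behaviors, for $m\geq4$ and $n\geq5$ (Theorem~\ref{th:quota}). A majority-consistent rule can withstand local dominance as soon as one ballot is in doubt. It can withstand regret minimization if and only if $k\geq n/2$. Under the multiplicative distance of~\cite{Meir15}, no anonymous majority-consistent rule withstands regret minimization at any uncertainty level (Proposition~\ref{th:mult}).

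\section{The Formal Model}

\paragraph{Basic notations}
Let $[x]=\{1,\ldots,x\}$. There is a set $N=[n]$ of voters and a set $M$ of $m\geq3$ candidates. Both preferences and ballots belong to the set $\QQ$ of strict orders over $M$. The rank of $c$ in $Q$ is $Q(c)$, where 1 is best. A \emph{top set} of $Q$ is a set $\{c:Q(c)\leq j\}$ with $j\in[m]$. We write $abc$ for the ballot that starts with $a\succ b\succ c$ and lists the other candidates in a fixed order.

A \emph{profile} is a vector $P\in\QQ^n$. A \emph{state} for voter $i$ is a list $s$ of the other $n-1$ ballots, such as $P_{-i}$.

\paragraph{Voting rules}
A \emph{voting rule} is any function $f:\QQ^n\to M$. When the voter is clear, $f(s,Q)$ is the outcome if she casts $Q$ in state $s$. A rule \emph{tolerates $d$ dissenters} if it elects any candidate who is ranked first by at least $n-d$ voters. It is \emph{majority-consistent} if it tolerates $\lceil n/2\rceil-1$ dissenters.

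\section{Uncertainty and Strategic Voting}

\subsection{Distance-based uncertainty}
The distance between two states, or two profiles, is the number of voters whose ballots differ. For anonymous rules this amounts to the earth-mover distance of~\cite{MLR14}, applied to the counts of ballots. A voter with \emph{uncertainty level} $k$ who sees the poll $s$ regards as \emph{possible} the set $S(s,k)$ of states within distance $k$ of $s$.

The \emph{possible winners} of a profile are
$$W_k(P)=\{f(P'): P'\text{ is within distance $k$ of }P\}.$$
If $W_k(P)=\{a\}$, then $a$ is the \emph{sure winner} of $P$ at level $k$.

\subsection{Local dominance and regret}
The next two notions are those of~\cite{MLR14,Meir15}, with rankings as actions. Fix a voter, a poll $s$ and a level $k$. Ballot $Q'$ \emph{locally dominates} $Q$ if the voter weakly prefers $f(s',Q')$ to $f(s',Q)$ in every possible state $s'$, and strictly in at least one.

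A \emph{utility scale} is a function $u:M\to\mathbb R$ that strictly decreases along the voter's preference order. The \emph{worst-case regret} of $Q$ is
$$WCR(Q)=\max_{s'\in S(s,k)}\Big(\max_{Q'\in\QQ}u(f(s',Q'))-u(f(s',Q))\Big).$$

\begin{definition}
A ballot is a \emph{cautious response} if it minimizes $WCR$ and is not locally dominated.
\end{definition}
A cautious response always exists, since moving to a dominating ballot cannot increase regret.

\begin{definition}
A rule is \emph{LD-truthful} at level $k$ if, for every voter, preference and poll, the truthful ballot is not locally dominated. It is \emph{WCR-truthful} at level $k$ if the truthful ballot always minimizes $WCR$, for every utility scale. It is \emph{truthful} at level $k$ if both hold.
\end{definition}
For $k=0$ each of these is ordinary strategyproofness.

Our negative results need only one kind of utility scale. A scale is \emph{steep} if each step down the ranking costs more than all earlier steps together. An example is $u(c)=-2^{Q(c)}$. With three candidates, this just says that the middle candidate is closer to the best than to the worst.

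\section{Impossibility at Every Uncertainty Level}

\subsection{Truthful responses and possible winners}
Each behavior restricts the effect of one ballot on the possible winners.

\begin{lemma}\label{lemma:local}
Let $P$ and $P'$ differ only in the ballot of voter $i$. Let her have preference $P_i$, poll $P_{-i}$ and level $k$.
\begin{enumerate}
\item Suppose that $P_i$ minimizes $WCR$ for a steep scale. If $U$ is a top set of $P_i$ and $W_k(P')\subseteq U$, then $W_k(P)\subseteq U$.
\item Suppose that $P_i$ is not locally dominated. If $W_k(P)=\{a\}$ and $i$ weakly prefers every member of $W_k(P')$ to $a$, then $W_k(P')=\{a\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every possible state $s$ we have $f(s,P_i)\in W_k(P)$ and $f(s,P'_i)\in W_k(P')$. Moreover, every $x\in W_k(P)\setminus W_k(P')$ equals $f(s,P_i)$ for some possible $s$. To see this, take a profile within distance $k$ of $P$ that elects $x$. If its $i$-th ballot were not $P_i$, it would also be within distance $k$ of $P'$. The same holds with $P$ and $P'$ exchanged.

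For part~1, let $w$ be the worst member of $U$, and suppose that $x\in W_k(P)\setminus U$. In some possible state $P_i$ elects $x$ while $P'_i$ elects a member of $U$. Hence $WCR(P_i)\geq u(w)-u(x)$. Since $P'_i$ always elects a member of $U$, we have $WCR(P'_i)\leq \max_c u(c)-u(w)$. By steepness the latter bound is strictly smaller, a contradiction.

For part~2, $P_i$ always elects $a$, and $P'_i$ always elects a candidate who is at least as good. If $W_k(P')$ contained some $x\neq a$, then $P'_i$ would elect $x$ in some possible state, and would dominate $P_i$.
\end{proof}

For the rest of this section, let $f$ be truthful at level $k$, and let each candidate be the sure winner of some profile at that level. Write $W=W_k$. Applying Lemma~\ref{lemma:local} to one voter at a time gives two rules of inference.
\begin{itemize}
\item[(A)] The property $W\subseteq U$ is preserved when voters switch to ballots of which $U$ is a top set.
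\item[(B)] The property $W=\{a\}$ is preserved when a voter who ranks $a$ last changes her ballot. It is also preserved when a voter who ranks $b$ above $a$ changes her ballot, provided that $W\subseteq\{a,b\}$ afterwards.
\end{itemize}
A set $X\subseteq N$ is \emph{decisive for $a$} if $W=\{a\}$ whenever all of $X$ rank $a$ first. By (A), $N$ is decisive for every candidate. We now use an Arrow-style argument of a kind familiar from set-valued rules~\cite{DS00,Taylor05}. The next proof is particularly close to a step of~\cite[Lemma~1]{BBL22}.

\begin{lemma}\label{lemma:decisive}
If $W(P)=\{a\}$ and $b\neq a$, then the set $X$ of voters who rank $a$ above $b$ in $P$ is decisive for $a$.
\end{lemma}
\begin{proof}
We change ballots one at a time while keeping $W=\{a\}$. First move $X$ to ballots that start with $a\succ b$, using (A). Next move the other voters to ballots that start with $b\succ a$. After each move $W\subseteq\{a,b\}$ by (A), and so $W=\{a\}$ by (B).

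Now move the voters outside $X$ to ballots with $b$ first and $a$ last. Each profile on the way arises from one where everybody ranks $b$ first, by switching $X$ to ballots that start with $a\succ b$. So again $W\subseteq\{a,b\}$ by (A), and $W=\{a\}$ by (B).

Finally, by (B) the voters outside $X$ may take any ballots. By (A) the voters in $X$ may take any ballots with $a$ first.
\end{proof}

\subsection{Truthful rules are oligarchies}

\begin{theorem}\label{th:olig}
Let $m\geq3$ and $k\geq0$. Suppose that $f$ is truthful at level $k$, and that each candidate is the sure winner of some profile at level $k$. Then there is a nonempty set $O\subseteq N$ such that, in every profile $P$:
\begin{enumerate}
\item if all members of $O$ rank $a$ first, then $W_k(P)=\{a\}$;
\item the first choice of each member of $O$ belongs to $W_k(P)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a,b,c$ be distinct, let $X$ be decisive for $a$, and let $Y$ be decisive for $b$. Consider the profile in which $X\cap Y$ vote $abc$, $X\setminus Y$ vote $cab$, and $N\setminus X$ vote $bca$.

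If $X\setminus Y$ voted $abc$ instead, $a$ would be the sure winner. Thus $W\subseteq\{c,a\}$ by (A). If $X\cap Y$ voted $bca$ instead, $b$ would be the sure winner. Thus $W\subseteq\{a,b\}$. It follows that $W=\{a\}$. Only $X\cap Y$ rank $a$ above $c$, so $X\cap Y$ is decisive for $a$ by Lemma~\ref{lemma:decisive}.

Taking $X=N$ shows that a set that is decisive for one candidate is decisive for all. The decisive sets are therefore closed under intersection. Let $O$ be the smallest one. It is nonempty, since two candidates cannot both be the sure winner of every profile. This proves part~1.

For part~2, let the ballot of $i\in O$ start with $x\succ y$, and suppose that $x\notin W(P)$. Move all other voters to ballots with $y$ first and $x$ last. By (A) with $U=M\setminus\{x\}$, we still have $x\notin W$. If $i$ also ranked $y$ first, $y$ would be the sure winner, so $W\subseteq\{x,y\}$ by (A). Hence $W=\{y\}$. By Lemma~\ref{lemma:decisive}, $N\setminus\{i\}$ is decisive, which contradicts $i\in O$.
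\end{proof}

For $k=0$ the hypothesis says that $f$ is strategyproof and onto, and part~2 says that $f$ has a dictator. For $k\geq1$ larger oligarchies do occur. If $m\geq4$, then every set of more than $mk$ voters is the oligarchy of some truthful rule (Appendix~\ref{apx:rules}). However, such a rule is tied to a single uncertainty level.

\begin{corollary}\label{th:levels}
Let $m\geq3$, and let $f$ be truthful at level $k$. Then $f$ does not tolerate $k+1$ dissenters. If $f$ is also truthful at a level $k'>k$, then some candidate is never the sure winner at level $k'$.
\end{corollary}
\begin{proof}
If $f$ tolerates $k+1$ dissenters, then a candidate ranked first by at least $n-1$ voters is the sure winner at level $k$. So Theorem~\ref{th:olig} applies, and its second part fails. If every candidate were sometimes the sure winner at level $k'$, then by part~1 at that level, $f$ would tolerate $k'\geq k+1$ dissenters.
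\end{proof}

\section{Manipulation in Diverse Populations}

Theorem~\ref{th:olig} might only reflect a few exceptional polls. We now show that the incentive to lie is common when uncertainty levels vary.

Fix a steep scale for each voter and each preference order. Voter $i$ is \emph{tempted} in $P$ at level $k$ if, with preference $P_i$ and poll $P_{-i}$, the ballot $P_i$ is not a cautious response.

\begin{theorem}\label{th:main}
For every $m\geq3$ and $\eps\in(0,1)$ there are $\delta>0$ and $n_0$ such that the following holds for all $n\geq n_0$. Let $K=\lceil\eps\sqrt n\rceil$, and let $P$ be uniform in $\QQ^n$. Let $f$ be any rule under which three distinct candidates are each the sure winner of $P$ at level $K$ with probability at least $\eps$.

Then, with probability at least $\delta$, at least $\delta n$ voters are each tempted in $P$ at some level in $[K]$.
\end{theorem}

\begin{corollary}\label{th:eq}
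In the setting of Theorem~\ref{th:main}, let the voters' levels be uniform in $[\lceil\sqrt n\rceil]$, independently of each other and of $P$. With probability at least $\delta-o(1)$, at least $\delta\sqrt n/2$ voters are tempted at their own level. In that event truth-telling is not an equilibrium for cautious voters.
\end{corollary}
\begin{proof}
Given $P$, each voter counted in the theorem independently draws a level that tempts her with probability at least $1/\lceil\sqrt n\rceil$. Apply Chebyshev's inequality.
\end{proof}

The usual rules satisfy the hypothesis for some $\eps$ and all large $n$. By the central limit theorem, with constant probability each ballot that ranks $a$ first is cast about $\sqrt n$ more times than each of the other ballots. Then $a$ wins by a margin of order $\sqrt n$ under every nonconstant scoring rule, every Condorcet-consistent rule, and STV.

The idea of the proof is as follows. If voters are rarely tempted, then replacing $O(\sqrt n)$ random ballots is enough to give $a$ a large margin with high probability. We then pass to a distribution with a slight excess of each of $abc$, $bca$ and $cab$, and show that the winner usually remains in $\{a,c\}$. By symmetry it is also usually in $\{b,a\}$ and in $\{c,b\}$, which is impossible.

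\subsection{Margins}
Let $a,b,c$ be the three candidates in the theorem. Set
$$R=\frac{500}{\eps^3},\qquad \Gamma=\frac{4R}{\eps^2},\qquad \Lambda=e^{5\,m!\,R^2},\qquad \kappa=\frac{\eps K}{4},\qquad n_0=9R^2.$$
For $n\geq n_0$ and $0\leq p\leq R/\sqrt n$, we have $p\leq1/3$, $\kappa\geq4$ and $pn/\kappa\leq\Gamma$.

Let $T_i$ be the set of polls at which voter $i$ would be tempted for \emph{some} preference and some level in $[K]$. Let $\tau_i$ be the uniform measure of $T_i$, and put
$$\lambda=\frac{\Lambda}{n}\sum_{i\in N}\sqrt{\tau_i}.$$
The \emph{margin} of a set $U\subseteq M$ is
$$G_U(P)=|\{k\in[K]: W_k(P)\subseteq U\}|.$$
We write $G_a$ and $G_{ab}$ for $G_{\{a\}}$ and $G_{\{a,b\}}$. The levels counted form an initial segment of $[K]$. The margin does not decrease when $U$ grows, and $G_U(P)>0$ implies $f(P)\in U$.

\begin{lemma}\label{lemma:margin}
Let $P$ and $P'$ differ only in the ballot of $i$. Then $|G_U(P)-G_U(P')|\leq1$ for all $U$. If $P_{-i}\notin T_i$, then also:
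\begin{enumerate}
\item $G_U(P')\geq G_U(P)$ for every top set $U$ of $P'_i$;
\item $G_x(P')\geq\min\{G_x(P),G_{xy}(P')\}$ whenever $P_i$ ranks $y$ above $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $W_k(P')\subseteq W_{k+1}(P)$ and symmetry. For parts~1 and~2, apply the corresponding part of Lemma~\ref{lemma:local} at each level in $[K]$, exchanging $P$ and $P'$ in part~1.
\end{proof}

\begin{lemma}\label{lemma:measure}
Let the ballots of $P$ be independent. Let ballot $j$ have law $(1-\eta)\mu+\eta\nu_j$, where $\mu$ is uniform, $\nu_j$ is arbitrary and $0\leq\eta\leq3R/\sqrt n$. Then $\Pr[P_{-i}\in T_i]\leq\Lambda\sqrt{\tau_i}$ for every $i$.
\end{lemma}
\begin{proof}
Under $\mu$, the density of ballot $j$ has second moment
$$1+\eta^2\Big(m!\sum_Q\nu_j(Q)^2-1\Big)\leq1+m!\,\eta^2.$$
So the density of $P_{-i}$ has second moment at most $e^{9\,m!\,R^2}\leq\Lambda^2$. Apply the Cauchy--Schwarz inequality.
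\end{proof}

The next lemma uses the Margulis--Russo method of differentiating with respect to a bias, together with the Efron--Stein inequality. The latter states that if $Z$ is a square-integrable function of independent variables, and each $Z_i$ is a function of all but the $i$-th, then $\Var Z\leq\sum_i\E(Z-Z_i)^2$~\cite[Theorem~3.1]{BLM13}.

Let $Q^a=abc$, $Q^b=bca$ and $Q^c=cab$. Let $P^{x,p}$ be obtained from a uniform profile by replacing each ballot with $Q^x$, independently with probability $p$.

\begin{lemma}\label{lemma:boost}
If $\lambda\leq1/\Gamma$, then there is $p\in[0,R/\sqrt n]$ such that $\Pr[G_x(P^{x,p})<\kappa]<0.1$ for each $x\in\{a,b,c\}$.
\end{lemma}
\begin{proof}
Fix $x$, and let $g(p)$ and $V_x(p)$ be the mean and variance of $G_x(P^{x,p})$. For an independent uniform ballot $Q$, define
$$\Delta_i=G_x(P^{x,p}_{-i},Q^x)-G_x(P^{x,p}_{-i},Q).$$
Differentiating the product measure gives $g'(p)=\sum_i\E\Delta_i$. The Efron--Stein inequality with $Z_i=G_x(P^{x,p}_{-i},Q^x)$ gives $V_x(p)\leq\sum_i\E\Delta_i^2$.

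By Lemma~\ref{lemma:margin}, $\Delta_i\in\{-1,0,1\}$, and $\Delta_i=-1$ only if $P^{x,p}_{-i}\in T_i$. So by Lemma~\ref{lemma:measure},
$$g'(p)\geq V_x(p)-2\lambda n\qquad\text{for }0\leq p\leq R/\sqrt n.$$
The integral of $2\lambda n$ over this interval is at most $\eps^2\sqrt n/2\leq2\kappa$. Also $g(0)\geq\eps K=4\kappa$ by hypothesis, and $g\leq K$. Therefore $g\geq2\kappa$ on the whole interval, and the integral of $V_x$ is at most $K$.

Summing over $x$, we find one $p$ at which
$$V_a(p)+V_b(p)+V_c(p)\leq\frac{3K\sqrt n}{R}\leq\frac{3K^2}{\eps R}.$$
By Chebyshev's inequality, each of the three probabilities is at most $V_x(p)/\kappa^2\leq48/(\eps^3R)<0.1$.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
We claim that $\lambda>1/(2000\Gamma^2)$. Suppose otherwise, and take $p$ from Lemma~\ref{lemma:boost}.

Draw $P$ uniformly. Independently, put each voter in a set $X$ with probability $p$, in a set $Y$ with probability $2p$, and otherwise in neither. Let $A$ be $P$ with the ballots of $X$ replaced by $abc$. Let $B$ be $P$ with those ballots replaced by $bca$. The event
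$$\mathcal E=\{G_a(A)\geq\kappa\text{ and }G_b(B)\geq\kappa\}$$
has probability at least $0.8$.

\emph{Sweeps.} A \emph{sweep} visits the voters in the order $1,\ldots,n$. A visited member of $X\cup Y$ may get a new ballot, which depends only on her index, her set and her ballot in $P$. Other voters never move. Step $i$ of a sweep is \emph{exceptional} if $i\in X\cup Y$ and the current ballots of the others form a poll in $T_i$.

All of our sweeps start from $A$, from $B$, or from the end of an earlier sweep. At any fixed step, the ballots therefore satisfy the hypothesis of Lemma~\ref{lemma:measure} with $\eta=3p$. The others' ballots are also independent of whether $i\in X\cup Y$. So each sweep has at most $3pn\lambda$ exceptional steps in expectation.

\emph{The main path.} Starting from $A$, perform two sweeps. In the first, each member of $Y$ moves to $abc$ if she ranks $a$ above $b$, and to $bca$ otherwise. Let $A^j$ be the profile after step $j$, with $A^0=A$. In the second, each member of $X$ moves to $cab$. In the final profile $P^*$ the ballots are independent. Each is uniform with probability $1-3p$, and is set to each of $abc,bca,cab$ with probability $p$.

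Call step $j$ of the first sweep \emph{risky} if $j\in Y$ and $G_{ab}(A^{j-1})<\kappa/2+1$. We track $\min\{G_a,\kappa/2\}$ in the first sweep, and $\min\{G_{ac},\kappa/2\}$ in the second. On $\mathcal E$ this quantity starts at $\kappa/2$. It does not fall between the sweeps, and it falls by at most one in any step.

By Lemma~\ref{lemma:margin}, it can fall only in exceptional or risky steps. Indeed, part~1 covers the moves to $abc$ and to $cab$. Part~2 covers the moves to $bca$, since $G_{ab}(A^j)\geq\kappa/2$ if such a step is not risky. Thus $f(P^*)\in\{a,c\}$ whenever $\mathcal E$ holds and fewer than $\kappa/2$ steps are exceptional or risky.

\emph{Risky steps are rare.} Fix $j$. We can also reach $A^{j-1}$ from $B$, in two sweeps. First, the members of $Y\cap[j-1]$ who rank $b$ above $a$ move to $bca$. Here $G_b$ falls only in exceptional steps. Then $X$ and the remaining members of $Y\cap[j-1]$ move to $abc$. Here $G_{ab}$, which is at least $G_b$, falls only in exceptional steps. So the event
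$$H_j=\{G_b(B)\geq\kappa\text{ and }G_{ab}(A^{j-1})<\kappa/2+1\}$$
requires more than $\kappa/2-1\geq\kappa/4$ exceptional steps in these two sweeps. By Markov's inequality, $\Pr[H_j]\leq24pn\lambda/\kappa\leq24\Gamma\lambda$.

The event $H_j$ is determined by $P$, $X$ and $Y\cap[j-1]$. Given these, $j\in Y$ with probability at most $2p/(1-p)\leq3p$. Hence the probability that $\mathcal E$ holds and step $j$ is risky is at most $72p\Gamma\lambda$.

\emph{The contradiction.} By Markov's inequality again, the probability that $\mathcal E$ holds and the main path has at least $\kappa/2$ exceptional or risky steps is at most
$$\frac{6pn\lambda+72pn\Gamma\lambda}{\kappa/2}\leq156\,\Gamma^2\lambda<0.1.$$
Therefore $\Pr[f(P^*)\in\{a,c\}]>0.7$. Rotating the roles of $a,b,c$ leaves the law of $P^*$ unchanged, so the same bound holds for $\{b,a\}$ and $\{c,b\}$. But no candidate lies in all three sets, so the three probabilities sum to at most $2$. This proves the claim.

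By Cauchy--Schwarz, $\frac1n\sum_i\tau_i\geq(\lambda/\Lambda)^2>(2000\Gamma^2\Lambda)^{-2}$. Given a poll in $T_i$, at least one of the $m!$ preferences makes $i$ tempted. So the expected fraction of voters who are tempted at some level in $[K]$ is at least $2\delta$, where
$$\delta=\frac{1}{2\,m!\,(2000\Gamma^2\Lambda)^2}.$$
A variable in $[0,1]$ with mean at least $2\delta$ is at least $\delta$ with probability at least $\delta$.
\end{proof}

Neither part of the hypothesis can simply be dropped. Majority voting between two fixed candidates has large margins and tempts nobody. For $m\geq4$, Appendix~\ref{apx:rules} gives a rule that elects every candidate with constant probability and tempts nobody at any positive level. It has no sure winners at those levels.

\section{Separating the Two Behaviors}

So far we have used the two behaviors together. The next theorem gives the exact cost of each, in terms of how large a majority can be guaranteed its first choice.

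\begin{theorem}\label{th:quota}
Let $m\geq4$, $n\geq5$, $k\geq1$ and $0\leq d<n/2$. Among the rules that tolerate $d$ dissenters:
\begin{enumerate}
\item there is always one that is LD-truthful at level $k$;
\item there is one that is WCR-truthful at level $k$ if and only if $d<k$ or $d<n/m$;
\item there is one that is truthful at level $k$ if and only if $d<k$ or $d=k<n/m$.
\end{enumerate}
The rules can be chosen anonymous. The ``only if'' claims also hold for $m=3$.
\end{theorem}
\begin{proof}
The rules are constructed in Appendix~\ref{apx:rules}. Necessity in part~3 follows from part~2 and Corollary~\ref{th:levels}.

For necessity in part~2, suppose that $k\leq d$ and $n\leq md$, and that $f$ is WCR-truthful and tolerates $d$ dissenters. Name the candidates $c_1,\ldots,c_m$, and split the voters into $m$ groups of at most $d$ voters each. In the profile $P$, group $j$ votes $c_j\succ c_{j+1}\succ\cdots\succ c_{j-1}$, with indices modulo $m$. After rotating the names, $f(P)=c_1$.

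Let $J$ consist of $k$ members of group 1, or of the whole group if it is smaller. Start from the profile in which the rest of group 1 vote as in $P$, and all other voters rank $c_m$ first. There are at most $d-k$ dissenters, so $W_k=\{c_m\}$.

Now restore the ballots of groups $m,m-1,\ldots,2$, in this order. The set $\{c_j,\ldots,c_m\}$ is a top set for group $j$. By part~1 of Lemma~\ref{lemma:local}, it contains $W_k$ once that group is restored. At the end $c_1\notin W_k$. But the final profile differs from $P$ only on $J$, a contradiction.
\end{proof}

For majority-consistent rules, $d=\lceil n/2\rceil-1\geq n/m$. So for every $k<n/2$, each of them is manipulable by a regret minimizer, although local dominance can be neutralized already at $k=1$.

\paragraph{The multiplicative distance}
Meir's preferred distance bounds the relative error of each count. For an anonymous rule we apply it to the counts of rankings. A poll is now a vector $s\in\mathbb R_+^{\QQ}$ with sum $n-1$, which need not be integral. At level $r$, the possible states are the integer vectors $s'$ with sum $n-1$ such that
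$$s(Q)/(1+r)\leq s'(Q)\leq(1+r)s(Q)\qquad\text{for all }Q\in\QQ.$$
We consider only polls with at least one possible state. Under this distance no uncertainty level is large enough (see Appendix~\ref{apx:mult} for the proof).

\begin{proposition}\label{th:mult}
Let $m\geq3$, $n\geq5$ and $r\geq0$. Under the multiplicative distance, no anonymous majority-consistent rule is WCR-truthful at level $r$. If $n$ is odd, no such rule is LD-truthful either.
\end{proposition}

\section{Discussion and Related Work}

Distance-based uncertainty and local dominance come from~\cite{MLR14}, and the local form of regret minimization from~\cite{Meir15}. Later work extended the model to nested beliefs~\cite{LMOP19} and to several issues~\cite{KMRX23}, with an emphasis on heuristics and convergence.

Dominating manipulations were introduced by Conitzer et al.~\cite{CWX11}, and were studied for polls by Reijngoud and Endriss~\cite{RE12}. The closest impossibility result that we know is due to Gori~\cite{Gori21}. It shows that every anonymous Pareto optimal rule can be manipulated by a voter who knows only the pairwise tallies. These tallies must be exact, whereas our results allow a linear number of errors. Hartman et al.~\cite{HST25} ask how many specific ballots a voter must know in order to manipulate safely, and Yoshimura~\cite{Yos26} studies this question for tops-only rules. Our voter does not know which of the reported ballots are correct. For voters with probabilistic beliefs, see Leung et al.~\cite{LLP15}.

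Theorem~\ref{th:olig} owes much to the theory of set-valued rules. Part~1 of Lemma~\ref{lemma:local} says that the map $W_k$ cannot be manipulated by a pessimist, in the sense of Duggan and Schwartz~\cite{DS00}. Part~2 is a special case of Kelly's condition~\cite{Kelly77}. Our conclusion resembles that of Duggan and Schwartz, but their theorem also assumes immunity to optimists, which the lemma does not provide. The cyclic profile and the bound $n/m$ in Theorem~\ref{th:quota} are familiar from the acyclicity of supermajority relations~\cite{Nak79}. Our constructions borrow the modulo device of implementation theory~\cite{Saijo88}.

The quantitative Gibbard--Satterthwaite theorems of~\cite{FKKN11,IKM12,MR15} give lower bounds that decay polynomially in $n$. With full information some decay is unavoidable, as Plurality shows. Theorem~\ref{th:main} gives a bound that does not decay, for uncertain voters and under a margin hypothesis that those theorems do not need. The scale $\sqrt n$ is also where coalitions acquire power under generalized scoring rules~\cite{MPR13}. Our voters act alone, and our rules need not have that structure.

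\subsection{Conclusion and Future Directions}
For cautious voters, an inexact poll does not remove the Gibbard--Satterthwaite obstacle. A rule under which every candidate can be a sure winner is truthful only if it is an oligarchy. For rules with the usual margins, a spread of uncertainty levels makes manipulation an event of constant probability in large random electorates with steep utilities.

\paragraph{The size of the effect}
Our constant $\delta$ is very small, and we have not tried to optimize it. Also, the level that tempts a voter depends on the profile, so the proof of Corollary~\ref{th:eq} uses the diversity of the population. It would be useful to know which rules are manipulated with constant probability at a single common level.

\paragraph{Other utilities and rules}
Steepness is used only to compare a ballot that guarantees a top set with one that does not. We do not know whether the results hold if all voters have, say, equally spaced utilities. We also leave open the existence claims of Theorem~\ref{th:quota} for three candidates. Our constructions show that the bounds are tight, and are not meant for practical use.

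\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Truthful Rules}\label{apx:rules}

Let $m\geq4$, $k\geq1$ and $L=(m-1)!$, so that $L\geq m$. Fix a map $\phi:\QQ\to\{0,\ldots,L-1\}$ that is a bijection on the ballots with any given first choice. Let $h(P)=\sum_i\phi(P_i)\bmod L$.

Each of our rules computes a nonempty \emph{shortlist} $C\subseteq M$ from the first-place counts. It numbers the members of $C$ from $0$ in a fixed order, and elects number $h(P)\bmod|C|$. Such a rule is anonymous.

Fix a voter with favorite $x$, and a poll. If the others have first-place counts $t$ and she ranks $y$ first, denote the shortlist by $C(t,y)$. Call $t$ possible if it arises in a possible state.

A \emph{cell} is the set of $L$ states obtained from one state by reordering one given ballot below its first choice. Every possible state lies in a cell of possible states: reorder a ballot on which it differs from the poll, or any ballot if there is none. On a cell $t$ is constant, and for each ballot of our voter, $h$ takes every value once. We use three consequences.
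\begin{itemize}
\item[(i)] By reordering her own ballot, the voter can elect any member of $C(t,z)$, for any $z$. So a ballot with $y$ first has worst-case regret
$$\max_{t\text{ possible}}\Big(\max_{z\in M}\,\max_{c\in C(t,z)}u(c)-\min_{c\in C(t,y)}u(c)\Big).$$
\item[(ii)] If $C(t,x)=C(t,y)$, then the truthful ballot and a ballot with $y$ first give the same multiset of outcomes on the cell. If the latter is better in one state of the cell, it is worse in another.
\item[(iii)] If $x\in C(t,x)\setminus C(t,y)$ for a possible $t$, then a ballot with $y$ first is worse than the truth in some possible state.
\end{itemize}

\paragraph{The constant shortlist}
Let $C=M$ always. By (i) and (ii), this rule is truthful at every level $k\geq1$. In a uniform profile each candidate wins with probability at least $1/L$. This is the example mentioned after the proof of Theorem~\ref{th:main}.

\paragraph{The quota shortlist}
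Let $d<n/2$. Put $C=\{a\}$ if $a$ has at least $n-d$ first places, and $C=M$ if there is no such candidate. This rule tolerates $d$ dissenters.

It is LD-truthful for every $k\geq1$. By (ii), we need only consider a lie that helps in a cell with $C(t,x)\neq C(t,y)$. In such a cell, either $C(t,x)=\{x\}$, and no lie helps, or $C(t,x)=M$ and $C(t,y)=\{y\}$, and (iii) applies.

If $d<k$ and $n\geq5$, it is also WCR-truthful. Let $q=n-d-2$. Then $q\geq(n-3)/2$, so $mq\geq n-1$. In any poll, the total excess of the first-place counts over $q$ is at most $n-1-q=d+1\leq k$. Hence some possible $t$ has all counts at most $q$. There $C(t,y)=M$ for every $y$. By (i), all ballots have the same regret, namely $\max u-\min u$.

\paragraph{The threshold shortlist}
Let $d<n/m$, and let $C$ consist of the candidates with more than $d$ first places. This set is nonempty, and the rule tolerates $d$ dissenters. Write $C_0=\{c:t_c>d\}$. Then $C(t,y)=C_0\cup\{y\}$ if $t_y=d$, and $C(t,y)=C_0$ otherwise.

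The rule is WCR-truthful for every $k\geq1$. If $C_0\neq\emptyset$, the worst member of $C(t,x)$ is the worst member of $C_0$. If $C_0=\emptyset$, then $md\leq n-1$ forces all counts to equal $d$, and $C(t,x)=\{x\}$. In both cases $y=x$ maximizes the minimum in (i).

If $k\geq d$, the rule is also LD-truthful. Consider a lie with $y$ first. By (ii) we may assume $y\neq x$. If some possible $t$ has $t_x=d$, then (iii) applies. Otherwise $t_x>d$ for all possible $t$, since the possible values of $t_x$ form an interval of integers whose maximum is at least $d$.

By (ii), it remains to treat a cell with $x\in C(t,x)=C_0$ and $C(t,y)=C_0\cup\{y\}\neq C_0$. Let $j=|C_0|\leq m-1$. Then $j$ divides $L$, and $L\geq2j$. The truthful ballot elects $x$ when $h$ lies in a certain residue class modulo $j$. The lie shifts $h$ by a constant modulo $L$, so on these states its values again form a residue class modulo $j$. Two of these values differ by exactly $j$, and hence differ modulo $j+1$. In at least one of the two states the lie fails to elect $x$. Thus it does not dominate the truth.

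\medskip
The last two rules give all the existence claims of Theorem~\ref{th:quota}. Finally, let $O$ be any set of more than $mk$ voters. Apply the threshold rule with $d=k$ to the ballots of $O$, ignoring all others. The resulting rule is truthful at level $k$, and both parts of Theorem~\ref{th:olig} hold for $O$.

\section{The Multiplicative Distance}\label{apx:mult}

\begin{proof}[Proof of Proposition~\ref{th:mult}]
Let $\rho=1+r$. A triple lists the counts of $abc$, $bca$ and $cab$, with all other counts zero. If the poll is a triple, so is every possible state.

\emph{Regret.} Take a profile $(\alpha^*,\beta^*,\gamma^*)$ whose entries lie between $1$ and $(n-1)/2$. Its winner is missing from one of $\{a,c\}$, $\{b,a\}$ and $\{c,b\}$. By rotation, assume that it is not in $\{a,c\}$. Put $T=n-1-\beta^*/\rho$, and consider the polls
$$s_t=(T-t,\ \beta^*/\rho,\ t),\qquad 0\leq t\leq T.$$
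A state $(\alpha,\beta,\gamma)$ is possible at $s_t$ exactly when $\beta^*/\rho^2\leq\beta\leq\beta^*$ and
$$\max\{\gamma/\rho,\ T-\rho\alpha\}\leq t\leq\min\{\rho\gamma,\ T-\alpha/\rho\}.$$
This interval is nonempty if and only if $(\alpha+\gamma)/\rho\leq T\leq\rho(\alpha+\gamma)$. As $\beta^*\leq(n-1)/2$, the state $(\alpha^*,\beta^*,\gamma^*-1)$ is possible at some $s_t$.

There are finitely many states. So there is a least $t$ such that, in some state possible at $s_t$, one of the ballots $abc$ and $cab$ elects a candidate outside $\{a,c\}$. Suppose that $abc$ does so, in state $(\alpha,\beta,\gamma)$. Then $\gamma\geq1$, since otherwise $a$ has a majority. The ballot $cab$ gives the same outcome in state $(\alpha+1,\beta,\gamma-1)$. The interval of this state is nonempty and starts strictly earlier, contradicting the choice of $t$.

Thus at $s_t$ the ballot $abc$ guarantees a winner in $\{a,c\}$, and $cab$ does not. As in Lemma~\ref{lemma:local}, a voter with preference $cab$ and a steep scale strictly lowers her regret by voting $abc$.

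\emph{Local dominance.} Let $n=2h+1$, and suppose that $f$ is LD-truthful. Consider a state $(h,\beta,\gamma)$ with $\beta+\gamma=h$. It is possible at the poll $(2h-h/\rho,\beta/\rho,\gamma/\rho)$, since $\rho+1/\rho\geq2$. Every other possible state has more than $h$ ballots $abc$, so $a$ wins there whatever the voter does. Hence no voter can gain by lying in state $(h,\beta,\gamma)$. By rotation, the same holds in any triple state with an entry equal to $h$.

In the profile $(h,h,1)$, the $cab$ voter can elect $a$, so the winner is in $\{c,a\}$. An $abc$ voter can elect $b$, so the winner is in $\{a,b\}$. Thus $f(h,h,1)=a$, and by rotation $f(h,1,h)=c$.

Now suppose that $f(h,\beta+1,\gamma)=a$, and consider the state $(h,\beta,\gamma)$. A $cab$ voter can elect $a$ there, so $f(h,\beta,\gamma+1)\in\{c,a\}$. If this winner were $c$, then a $bca$ voter would gain by voting $cab$. So it is $a$. By induction from $(h,h,1)$ we get $f(h,1,h)=a$, a contradiction.
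\end{proof}

\end{document}
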